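\documentclass[]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hJ}{\hat J_+}
\newcommand{\hJc}{\hat J_c}
\newcommand{\dg}{\operatorname{diag}}

\title{A short proof, and a correction, of the eigenvalue bounds for SR1 preconditioned Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note we revisit the theorem of Bergamaschi, Mar\'{\i}n and Mart\'{\i}nez on the eigenvalues of a Jacobian preconditioned by the SR1 update. As in their work, the Jacobian is Lipschitz continuous and symmetric positive definite (SPD), the current preconditioner is SPD, and the denominator of the update is positive. We derive their bounds for the interior and largest eigenvalues from two similarity transformations and Weyl's inequality, with a smaller error term and without assuming that consecutive Jacobians commute. Their lower bound for the smallest eigenvalue, as stated in the January 2020 preprint, is false. We give a counterexample and prove a replacement which is an equality for affine problems in two unknowns. The bounded deterioration of the condition number remains valid.
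\end{abstract}

\section{Introduction}
The aim of this note is to describe, by as short an argument as possible, how one symmetric rank-one (SR1) update changes the spectrum of a preconditioned Jacobian. Consider a nonlinear system $F(x)=0$ in $n\ge2$ unknowns whose Jacobian $J(x)$ is SPD and Lipschitz continuous with constant $\gamma$. The Inexact Newton method moves from the current iterate $x_c$ to the next one, $x_+$, by
\[
J_c s\approx -F(x_c),\qquad x_+=x_c+s,
\]
where $J_c=J(x_c)$; likewise $J_+=J(x_+)$. The linear system is solved by Conjugate Gradients with an SPD preconditioner $P_c\approx J_c^{-1}$, which is afterwards replaced by
\begin{equation}\label{SR1}
P_+=P_c+ww^T,\qquad w=\frac{s-P_cy}{\sqrt{y^T(s-P_cy)}},\qquad y=F(x_+)-F(x_c).
\end{equation}
We always assume $y^T(s-P_cy)>0$.

Preconditioners based on secant updates were studied in \cite{Mar,MN,BBMP}, and a survey is found in \cite{Ber}. The update (\ref{SR1}) was analyzed by Bergamaschi, Mar\'{\i}n and Mart\'{\i}nez \cite{BMM}. To state their result, set
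\[
\hJc=J_c^{1/2}P_cJ_c^{1/2},\qquad \hJ=J_+^{1/2}P_+J_+^{1/2},\qquad z=J_c^{1/2}w,\qquad \alpha_1=\|P_+\|.
\]
Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\hJc$, let $v_1$ be a unit eigenvector for $\lambda_1$, and put
\[
g=\lambda_2-\lambda_1,\qquad \zeta=|v_1^Tz|.
\]
Theorem 3.5 of \cite{BMM} asserts that, if $J_c$ and $J_+$ commute and $x_c$ is within a sufficiently small distance $\delta$ of a solution, then
\begin{align}
\lambda_1(\hJ)&\ge\lambda_1+\sqrt g\,\zeta-c_3\delta,\label{old1}\\
\lambda_k-c_3\delta\le\lambda_k(\hJ)&\le\lambda_{k+1}+c_3\delta,\qquad k=2,\dots,n-1,\label{oldk}\\
\lambda_n(\hJ)&\le\lambda_n+\|z\|^2+c_3\delta.\label{oldn}
\end{align}
Here $c_3=4\alpha_1\gamma(1+\sqrt{\alpha_c})$, and $\alpha_c$ bounds $\|J(x)^{-1}\|$ near the solution.\footnote{This is the value of $c_3$ in the proof of \cite[Lemma 3.4]{BMM}. The statement of that lemma has an additional factor $\delta$, which must be a misprint; see Section \ref{sec:sharp}. All our comments on \cite{BMM} concern the January 2020 preprint. We have not compared it with the later journal version.}

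The proof in \cite{BMM}, the only one known to us, expands $\hJ$ as $\hJc+zz^T$ plus a remainder. Bounding the remainder calls for an estimate of $J_+^{1/2}-J_c^{1/2}$, and this is where commutativity and the bound on $J_c^{-1}$ enter. Weyl's theorem and a result of Ipsen and Nadler \cite{IN} are then invoked.

We avoid the expansion altogether by changing one factor of the product $PJ$ at a time and symmetrizing with the factor that stays fixed. No square root is then perturbed, and neither commutativity nor a bound on $J_c^{-1}$ is needed. This yields (\ref{oldk}) and (\ref{oldn}) with $2\alpha_1\gamma$ in place of $c_3$.

Inequality (\ref{old1}) cannot be proved, because it is false even for diagonal matrices. The quantity $\sqrt g\,\zeta$ bounds the gain due to the rank-one term from \emph{above}. We prove that upper bound together with a valid lower bound.

The tools are not new. The two symmetrizations of a product of SPD matrices and the dimension count behind Weyl's inequality are textbook material \cite{HJ}. The rank-one estimates for the smallest eigenvalue, and the reduction to a $2\times2$ matrix, are due to Ipsen and Nadler \cite{IN}, with a precursor in \cite{DKIK}. We include proofs of all the eigenvalue inequalities we use.

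The note is organized as follows. Section \ref{sec:sr1} proves the bounds for an arbitrary step and then specializes them to Newton steps. Section \ref{sec:ex} disproves (\ref{old1}) and exhibits cases of equality in the new bounds. Section \ref{sec:concl} contains the conclusions.

\section{Spectral analysis of the SR1 preconditioner}\label{sec:sr1}
The following hypotheses are in force in the whole section.

\medskip\noindent
{\bf Standard Assumptions:}
\begin{enumerate}
\item $F$ is differentiable on an open set $\Omega\subseteq\R^n$, $n\ge2$, containing the segment from $x_c$ to $x_+=x_c+s$.
\item On $\Omega$ the Jacobian is SPD and Lipschitz continuous with constant $\gamma$.
\item $P_c$ is SPD and $y^T(s-P_cy)>0$.
\end{enumerate}

\medskip\noindent
They imply that $P_+$ is SPD, that $P_+y=s$, and that $z\ne0$. The step $s$ need not be small, nor a Newton step.

\medskip\noindent
{\bf Notation.} Norms are Euclidean or spectral, eigenvalues are numbered increasingly, and $\kappa(A)=\lambda_n(A)/\lambda_1(A)$. We write $A\sim B$ for similar matrices and $A\preceq B$ when $B-A$ is positive semidefinite. Besides the symbols of the Introduction we use
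\[
\varepsilon=\alpha_1\gamma\|s\|.
\]

\subsection{Eigenvalues of $P_+J_+$}
We first record a sharper form of \cite[Theorem 3.3]{BMM}, according to which $s$ is almost an eigenvector for the eigenvalue one. The main theorem does not depend on it.

\begin{theorem}\label{th:one}
Under the Standard Assumptions, $\|P_+J_+s-s\|\le\frac12\varepsilon\|s\|$.
\end{theorem}
\begin{proof}
Since $P_+y=s$,
\[
P_+J_+s-s=P_+(J_+s-y)=P_+\int_0^1\bigl(J_+-J(x_c+ts)\bigr)s\,dt,
\]
and the integrand has norm at most $\gamma(1-t)\|s\|^2$.
\end{proof}

For the whole spectrum we only need the following form of Weyl's inequality.

\begin{lemma}\label{weyl}
Let $A,B$ be symmetric $n\times n$ matrices such that $u^TAu\le u^TBu+c$ for all unit vectors $u$ in a subspace $V$ of codimension $j$. Then $\lambda_k(A)\le\lambda_{k+j}(B)+c$ for $1\le k\le n-j$.
\end{lemma}
\begin{proof}
Take ordered orthonormal eigenbases of $A$ and $B$. The span of eigenvectors $k,\dots,n$ of $A$, the span of eigenvectors $1,\dots,k+j$ of $B$, and $V$ have codimensions adding up to $n-1$. They therefore share a unit vector $u$, and $\lambda_k(A)\le u^TAu\le u^TBu+c\le\lambda_{k+j}(B)+c$.
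\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Under the Standard Assumptions,
\begin{align}
\lambda_1+\tau-\varepsilon&\le\lambda_1(\hJ)\le\lambda_1+\sqrt g\,\zeta+\varepsilon,\label{new1}\\
\lambda_k-\varepsilon&\le\lambda_k(\hJ)\le\lambda_{k+1}+\varepsilon,\qquad k=1,\dots,n-1,\label{newk}\\
\lambda_n-\varepsilon&\le\lambda_n(\hJ)\le\lambda_n+\|z\|^2+\varepsilon,\label{newn}
\end{align}
where $\tau$ is the smaller root of $p(t)=t^2-(g+\|z\|^2)t+g\zeta^2$. It satisfies $\tau\ge g\zeta^2/(g+\|z\|^2)$.
\end{theorem}
\begin{proof}
We pass through the mixed product $P_+J_c$. We have
\begin{equation}\label{sim}
\hJ\sim P_+J_+\sim P_+^{1/2}J_+P_+^{1/2},\qquad
\hJc+zz^T=J_c^{1/2}P_+J_c^{1/2}\sim P_+J_c\sim P_+^{1/2}J_cP_+^{1/2}.
\end{equation}
The last matrices of the two chains are symmetric and differ in norm by at most $\|P_+\|\,\|J_+-J_c\|\le\varepsilon$. Hence, with $\mu_k=\lambda_k(\hJc+zz^T)$, Lemma \ref{weyl} gives
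\begin{equation}\label{close}
|\lambda_k(\hJ)-\mu_k|\le\varepsilon,\qquad k=1,\dots,n.
\end{equation}
For a unit vector $u$, the number $(z^Tu)^2$ lies in $[0,\|z\|^2]$ and vanishes if $u\perp z$. The same lemma thus gives
\begin{equation}\label{inter}
\lambda_k\le\mu_k\le\lambda_k+\|z\|^2\quad(k\le n),\qquad \mu_k\le\lambda_{k+1}\quad(k<n).
\end{equation}
This proves (\ref{newk}) and (\ref{newn}).

For (\ref{new1}) it suffices, by (\ref{close}), to show $\tau\le\mu_1-\lambda_1\le\sqrt g\,\zeta$. The difference $\mu_1-\lambda_1$ is at most $g$ by (\ref{inter}), and at most $\zeta^2$ by the Rayleigh quotient at $v_1$. It is therefore at most their geometric mean $\sqrt g\,\zeta$. On the other hand,
\begin{equation}\label{N}
\hJc+zz^T-\lambda_1I\succeq N:=g(I-v_1v_1^T)+zz^T.
\end{equation}
Changing the sign of $v_1$ if necessary, write $z=\zeta v_1+\xi v$ with a unit vector $v\perp v_1$. In an orthonormal basis beginning with $v_1,v$,
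\[
N=\begin{bmatrix}\zeta^2&\zeta\xi\\ \zeta\xi&g+\xi^2\end{bmatrix}\oplus gI_{n-2}.
\]
The first block has characteristic polynomial $p$, and $\tau\le g$ because $p(g)=-g\xi^2\le0$. Thus $\mu_1-\lambda_1\ge\lambda_1(N)=\tau$. Finally, $p(\tau)=0$ gives $(g+\|z\|^2)\tau=g\zeta^2+\tau^2\ge g\zeta^2$.
\end{proof}

The condition number estimate of \cite[Corollary 3.6]{BMM} was deduced from (\ref{old1}), so it needs a new proof. The similarities (\ref{sim}) provide one.

\begin{corollary}\label{cor}
Under the Standard Assumptions, let $\alpha_c\ge\max\{\|J_c^{-1}\|,\|J_+^{-1}\|\}$. Then
\[
\kappa(\hJ)\le\bigl(1+\alpha_c\gamma\|s\|\bigr)^2\left(1+\frac{\|z\|^2}{\lambda_n}\right)\kappa(\hJc).
\]
\end{corollary}
\begin{proof}
Put $\theta=1+\alpha_c\gamma\|s\|$. Then $J_+\preceq J_c+\gamma\|s\|I\preceq\theta J_c$, and in the same way $J_c\preceq\theta J_+$. Multiply both relations by $P_+^{1/2}$ on the left and on the right. Lemma \ref{weyl}, (\ref{sim}) and (\ref{inter}) then give
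\[
\lambda_n(\hJ)\le\theta\mu_n\le\theta(\lambda_n+\|z\|^2),\qquad
\lambda_1(\hJ)\ge\mu_1/\theta\ge\lambda_1/\theta,
\]
and the claim follows by division.
\end{proof}

\subsection{Application to Inexact Newton steps}
To express the bounds in terms of $\delta$ we need the standard fact that $\|s\|\le2\delta$ near a solution. We recall its proof.

Let $x_*\in\Omega$ satisfy $F(x_*)=0$ and set $\alpha=\|J(x_*)^{-1}\|$. Take a closed ball in $\Omega$ with center $x_*$ and radius $\delta_0$, where $\alpha\gamma\delta_0<1$. On this ball $\|J(x)\|\le L$ for some $L$. Also $\lambda_1(J(x))\ge1/\alpha-\gamma\delta_0$, so that $\|J(x)^{-1}\|\le\alpha_c:=\alpha/(1-\alpha\gamma\delta_0)$.

As in \cite{BMM}, let the forcing terms be $O(\|F(x_c)\|)$, that is, $\|J_cs+F(x_c)\|\le K\|F(x_c)\|^2$ for a constant $K$. Write $e_c=x_*-x_c$ and $e_+=x_*-x_+$, and let $\|e_c\|\le\delta\le\delta_0$. Taylor's formula and the identity
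\[
J_ce_+=\bigl(J_ce_c+F(x_c)\bigr)-\bigl(J_cs+F(x_c)\bigr)
\]
give $\|e_+\|\le\alpha_c(\gamma/2+KL^2)\|e_c\|^2$. For sufficiently small $\delta$ we get $\|e_+\|\le\delta$, and so
\[
\|s\|\le2\delta,\qquad \varepsilon\le2\alpha_1\gamma\delta\le\tfrac12c_3\delta.
\]

Consequently Theorem \ref{th:main} contains (\ref{oldk}) and (\ref{oldn}). Theorem \ref{th:one} gives the residual bound $2\alpha_1\gamma\delta^2$, against $6\alpha_1\gamma\delta^2$ in \cite{BMM}. Corollary \ref{cor} gives
\[
\kappa(\hJ)\le\left(1+\frac{\|z\|^2}{\lambda_n}+C\delta\right)\kappa(\hJc),\qquad
C=4\alpha_c\gamma(1+\alpha_c\gamma\delta_0)\left(1+\frac{\|z\|^2}{\lambda_n}\right).
\]
This is the conclusion of \cite[Corollary 3.6]{BMM} with an explicit $O(\delta)$ term. The two hypotheses made there, $J_cJ_+=J_+J_c$ and $c_3\delta<\sqrt g\,\zeta$, are not needed.

\section{Examples}\label{sec:ex}
On $\Omega=\{x\in\R^2:x_1>-1\}$ consider
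\[
F(x)=\bigl(x_1+\tfrac12x_1^2,\;x_2\bigr)^T,\qquad J(x)=\dg(1+x_1,1),
\]
for which $x_*=0$ and $\alpha=\gamma=1$. We take $\delta_0=1/2$, so that $\alpha_c=2$. Let $x_c=(-\delta,0)^T$ with $0<\delta<1/2$, and let $P_c=\dg(a,b)$ with $0<a,b<1$. The exact Newton step is
\[
s=(\sigma,0)^T,\qquad \sigma=\frac{\delta-\delta^2/2}{1-\delta}\in(\delta,2\delta).
\]
Put $d=1-\delta$ and $m=d+\sigma/2\in(0,1)$. Then $y=ms$ and $y^T(s-P_cy)=m(1-am)\sigma^2>0$. The Standard Assumptions hold, and $J_c=\dg(d,1)$ commutes with $J_+=\dg(d+\sigma,1)$. From (\ref{SR1}),
\[
P_+=\dg(1/m,\,b),\qquad z=\bigl(\sqrt{d(1/m-a)},\,0\bigr)^T,
\]
\[
\hJc=\dg(ad,\,b),\qquad \hJ=\dg\bigl((d+\sigma)/m,\,b\bigr).
\]
The first diagonal entry of $\hJ$ exceeds one. As $\delta\to0$, the numbers $d$, $m$ and $\alpha_1=1/m$ tend to one, so $c_3$ stays bounded.

\subsection{Failure of the bound (\ref{old1})}
Choose $a=1/5$ and $b=2/5$. Then $\lambda_1(\hJ)=2/5$ for every $\delta$, whereas
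\[
\lambda_1+\sqrt g\,\zeta-c_3\delta\;\longrightarrow\;\frac15+\sqrt{\frac15}\sqrt{\frac45}=\frac35\qquad(\delta\to0).
\]
Hence (\ref{old1}) fails for all sufficiently small $\delta$, and it would still fail with any other bounded value of $c_3$.

\subsection{Cases of equality}\label{sec:sharp}
Choose instead $a=2/5$ and $b=1/5$. Then $\lambda_2=ad$ and
\[
\lambda_2(\hJ)-\lambda_2-\|z\|^2=\frac{d+\sigma}{m}-\frac dm=\frac\sigma m=\varepsilon.
\]
The upper bound in (\ref{newn}) is therefore attained. Since $\varepsilon>\delta$ here, (\ref{oldn}) would be false if $c_3$ contained a further factor $\delta$.

Finally, (\ref{N}) is an equality whenever $n=2$, so that $\mu_1=\lambda_1+\tau$. If in addition $F$ is affine, we may take $\gamma=0$, and then $\lambda_1(\hJ)=\lambda_1+\tau$. Thus the lower bound in (\ref{new1}) is attained by every affine problem in two unknowns that satisfies the Standard Assumptions.

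\section{Conclusions}\label{sec:concl}
For SPD Lipschitz Jacobians and an SR1 update of an SPD preconditioner with positive denominator, the comparison of $P_+J_+$ with $P_cJ_c$ reduces to Weyl's inequality once the product $P_+J_c$ is placed between them. This recovers the bounds of \cite{BMM} on the interior eigenvalues, the largest eigenvalue and the condition number, without commutativity. In the lower bound for the smallest eigenvalue the gain $\sqrt g\,\zeta$ is incorrect, and the bound becomes valid when it is replaced by $\tau$.

\begin{thebibliography}{9}

\bibitem{Ber}
{\sc L.~Bergamaschi}, {\em A survey of low-rank updates of preconditioners for sequences of symmetric linear systems}, Algorithms, 13 (2020), article 100.

\bibitem{BBMP}
{\sc L.~Bergamaschi, R.~Bru, A.~Mart\'{\i}nez, and M.~Putti}, {\em Quasi-Newton preconditioners for the inexact Newton method}, Electron. Trans. Numer. Anal., 23 (2006), pp.~76--87.

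\bibitem{BMM}
{\sc L.~Bergamaschi, J.~Mar\'{\i}n, and A.~Mart\'{\i}nez}, {\em Compact Quasi-Newton preconditioners for SPD linear systems}, arXiv:2001.01062, January 2020.

\bibitem{DKIK}
{\sc K.~I. Dickson, C.~T. Kelley, I.~C.~F. Ipsen, and I.~G. Kevrekidis}, {\em Condition estimates for pseudo-arclength continuation}, arXiv:math/0603716, 2006.

\bibitem{HJ}
{\sc R.~A. Horn and C.~R. Johnson}, {\em Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{IN}
{\sc I.~C.~F. Ipsen and B.~Nadler}, {\em Refined perturbation bounds for eigenvalues of Hermitian and non-Hermitian matrices}, SIAM J. Matrix Anal. Appl., 31 (2009), pp.~40--53.

\bibitem{Mar}
{\sc J.~M. Mart\'{\i}nez}, {\em A theory of secant preconditioners}, Math. Comp., 60 (1993), pp.~681--698.

\bibitem{MN}
{\sc J.~L. Morales and J.~Nocedal}, {\em Automatic preconditioning by limited memory quasi-Newton updating}, SIAM J. Optim., 10 (2000), pp.~1079--1096.

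\end{thebibliography}
\end{document}
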